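# Abstractions with the Fewest Modes for Hierarchical Control of Continuous, Contracting Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical control, a piecewise affine (PWA) system with many modes is controlled through an abstraction with fewer modes. However, existing methods do not say how many modes the abstraction needs. In this paper, we determine this number for PWA systems that a fixed feedback interface makes continuous and quadratically contracting. The abstraction must reproduce the closed-loop response to every command in the unit ball, for all time and with arbitrary precision. If all modes are reachable and adjacent modes have different transfer matrices, the least number of modes of a continuous abstraction on a convex domain is $\rho+1$. Here $\rho$ is the larger of two ranks formed from the differences of the modal transfer matrices. In particular, two modes suffice for one input and one output, however many modes the plant has. If the abstraction may be discontinuous, two modes suffice for any number of inputs and outputs. The abstractions have more states than the plant, but their dimension is polynomial in the size of the plant and independent of the precision. Bounded disturbances add a proportional term to the error.

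## I. Introduction

PWA models describe saturation, contact and other nonlinear effects by finitely many affine modes. An accurate model can have very many modes, and most design methods pay for each of them, for example with binary variables in optimal control [2].

Approximate simulation allows a controller to be designed for an *abstraction* and transferred to the plant by an *interface*, with an error bound that can account for disturbances [3], [4]. Song et al. [1] brought this method to PWA systems. They use a linear abstraction or, for plants with many modes, a PWA abstraction with fewer modes. The designer chooses these modes, and the results apply when certain matching equations are solvable. Constructions for other nonlinear systems [5], [6] likewise give sufficient conditions. None of these works determines how many modes are needed.

This question has content only if the abstraction retains what the plant can do, since a plant at rest simulates the system with zero output. We therefore fix a stabilizing interface and ask the abstraction to reproduce the response to every admissible command. Known results suggest that the answer grows with the plant. A linear filter followed by a static nonlinearity approximates any fading-memory operator [7], but the complexity of the nonlinearity is not bounded. Reproducing many isolated fixed points requires many linear regions [8]. We show that the answer is nevertheless bounded in terms of the numbers $p$ of inputs and $k$ of outputs.

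For continuous and contracting closed loops (Assumption 1), our contributions are as follows:

1. When all modes are reachable, we bound the error of every continuous $r$-mode abstraction from below by the $r$-th singular values of two explicit matrices. The bound holds in every dimension (Theorem 1).
2. When adjacent modes have different transfer matrices, we construct arbitrarily precise continuous abstractions with $\rho+1$ modes, where $\rho$ is the larger rank of those matrices (Theorem 2). Under both conditions, $\rho+1$ is thus the exact minimum. Without them, $\max(p,k)+1$ modes suffice.
3. If discontinuous abstractions are allowed, as in [1], two modes always suffice (Theorem 3).

The constructions share a few switches in time among many virtual nonlinear units. This idea comes from delay-based computing [9]. In [10], [11], general networks are emulated by one nonlinear node, using delay lines and externally modulated gains. A PWA abstraction has neither, since it is finite-dimensional and time-invariant. We obtain arbitrary connections from one linear filter by placing the time slots on a Sidon set [12], a device familiar from frequency allocation [13]. The analysis uses averaging, as for dithered systems [14]. Our ranks are dynamic analogues of the nonlinear subspace of a static map [15].

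The reduction in modes is paid for with additional states, high gains and fast oscillations. We do not claim that planning on these abstractions is cheaper than planning on the plant.

Section II formulates the problem, Section III proves the main results, Section IV gives examples, and Section V concludes.

## II. Background

### A. Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $a_+=\max(a,0)$ and $\partial=d/dt$. The Laplace variable is $z$. A transfer matrix also denotes its operator with zero initial state, and $\mathsf L_\gamma=\gamma/(z+\gamma)$.

A *partition* is a finite family of closed polyhedra, called cells, with nonempty disjoint interiors and a convex union. Each cell carries one mode. Two cells are *adjacent* if their intersection has codimension one.

The concrete system is

$$\Sigma:\quad \dot x_1=A_ix_1+A_i^0+B_iu_1+c,\qquad y_1=C_ix_1+C_i^0,\qquad x_1\in\mathcal X_i, \tag{1}$$

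where $\mathcal X_1,\dots,\mathcal X_s$ partition $\mathbb R^n$, $0\in\mathcal X_1$, $y_1\in\mathbb R^k$, and $c$ is a disturbance.

**Interface.** We fix a feedback

$$u_1=K_ix_1+K_i^0+R_iv,\qquad x_1\in\mathcal X_i. \tag{2}$$

The command $v(t)\in\mathbb R^p$ is *admissible* if it is measurable and $|v(t)|\le1$. On $\mathcal X_i$, put $\bar A_i=A_i+B_iK_i$, $f(x)=\bar A_ix+A_i^0+B_iK_i^0$ and $h(x)=C_ix+C_i^0$.

**Assumption 1.** The maps $f$ and $h$ are continuous and vanish at the origin, and $B_iR_i=B$ for all $i$. There are $M\succ0$ and $\lambda>0$ such that, for all $i$,

$$M\succeq C_i^TC_i,\qquad \bar A_i^TM+M\bar A_i\preceq-2\lambda M.$$

Let $|x|_M^2=x^TMx$. As in [16], integration along segments gives

$$(x-x')^TM(f(x)-f(x'))\le-\lambda|x-x'|_M^2,\qquad |h(x)-h(x')|\le|x-x'|_M. \tag{3}$$

Disturbances satisfy $|c(t)|_M\le\bar c$. For any bounded $v$, the *nominal response* $x[v]$ solves $\dot x=f(x)+Bv$ with $x(0)=0$, and $y[v]=h(x[v])$.

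The modal transfer matrices are $T_i(z)=C_i(zI-\bar A_i)^{-1}B$. Define

$$\Delta_{\rm out}=\begin{bmatrix}T_2-T_1&\cdots&T_s-T_1\end{bmatrix},\qquad \Delta_{\rm in}=\begin{bmatrix}T_2-T_1\\ \vdots\\ T_s-T_1\end{bmatrix},$$

$$\rho=\max\{\operatorname{rank}\Delta_{\rm in},\ \operatorname{rank}\Delta_{\rm out}\}\le\max(p,k). \tag{4}$$

These ranks are over the rational functions. They can be found by evaluation at any $z_0>0$ outside a finite set.

**Assumption 2.**

(a) For each $i$, some $x[v]$ with $\|v\|_\infty<1$ enters the interior of $\mathcal X_i$.

(b) If $\mathcal X_i,\mathcal X_j$ are adjacent and $(\bar A_i,C_i)\ne(\bar A_j,C_j)$, then $T_i\ne T_j$.

Part (b) holds whenever all modes are controllable and observable, by (8) below.

An abstraction with $r$ modes and dimension $m$ is a system

$$\Sigma':\quad \dot x_2=F_jx_2+F_j^0+G_jv,\qquad y_2=H_jx_2+H_j^0,\qquad x_2\in\mathcal Z_j, \tag{5}$$

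with a fixed initial state. The cells $\mathcal Z_1,\dots,\mathcal Z_r$ partition a convex set $\mathcal Z\subseteq\mathbb R^m$, and the solutions from the initial state must remain in $\mathcal Z$ under all admissible commands. The abstraction is *continuous* if $G_j=G$ and its drift and output maps are continuous on $\mathcal Z$. Otherwise, solutions are understood in the sense of Filippov.

**Definition 1.** $\Sigma'$ is an *$\varepsilon$-abstraction* if $|y_2(t)-y[v](t)|\le\varepsilon$ for every admissible $v$, every corresponding solution, and all $t\ge0$.

Our objective is to find the least $r$ for which $\varepsilon$-abstractions exist for every $\varepsilon>0$.

### B. Robust Approximate Simulation

**Definition 2** (cf. [1], [4]). A set of pairs $(x_2,x_1)$ is a *robust approximate simulation relation of precision $\delta$* if $|y_1-y_2|\le\delta$ on it and it is forward invariant under (1), (2), (5), for all admissible commands and disturbances.

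**Simulation Function.** Let $\mathcal R_0$ be the set of pairs $(x_2(t),x[v](t))$ generated by a common admissible command, and put

$$\mathcal V(x_2,x_1)=\inf\{|x_1-x|_M:\ (x_2,x)\in\mathcal R_0\}.$$

**Lemma 1.** Under Assumption 1, for every $\varepsilon$-abstraction the set $\{\mathcal V\le\bar c/\lambda\}$ is a robust approximate simulation relation of precision

$$\delta=\varepsilon+\bar c/\lambda. \tag{6}$$

*Proof.* Definition 1 and (3) give $|y_1-y_2|\le\varepsilon+\mathcal V$. Concatenation of commands shows that $\mathcal R_0$ is invariant when $c=0$. Compare a disturbed solution with an undisturbed one using (3), and take the infimum. This gives $\mathcal V(t)\le e^{-\lambda t}\mathcal V(0)+(1-e^{-\lambda t})\bar c/\lambda$. ∎

### C. Two Algebraic Facts

**Lemma 2.** Let $\varphi$ be a continuous PWA map on a partition with $r$ cells. Let $\varphi_i$ be its affine pieces and $g=\varphi-\varphi_1$. The adjacency graph has a spanning tree, and on each tree edge the Jacobians differ by a product $e_{ij}d_{ij}^T$. Let $E$ have the $r-1$ columns $e_{ij}$ and $D$ the $r-1$ rows $d_{ij}^T$. Then

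$$g(x)\in\operatorname{im}E,\qquad |g(x)-g(x')|\le\text{const}\cdot|D(x-x')|.$$

*Proof.* A generic segment between two cells passes through successively adjacent cells, so the graph is connected. Adjacent pieces agree on a hyperplane, so $\varphi_j-\varphi_i=e_{ij}(d_{ij}^Tx-\text{const})$. If they coincide, take both vectors to be zero. On each cell, $g$ is a signed sum of these terms along a tree path. This proves the first claim, and integration from $x$ to $x'$ proves the second. ∎

**Lemma 3.** Let $P$ be a real polynomial matrix with $l$ independent rows and degree at most $n$. There is a polynomial matrix $U$ with $l$ rows, degree at most $n$ and the same rational row space, which has a polynomial right inverse of degree at most $2ln$.

*Proof.* Take a minimal basis $U$ of the row space. By [17], its degree is at most that of any polynomial basis, and its maximal minors $\det U_J$ are coprime. Choose polynomials $b_J$ of degree at most $ln$ with $\sum_Jb_J\det U_J=1$. If $I_J$ selects the columns $J$, then $\sum_Jb_JI_J\operatorname{adj}U_J$ is a right inverse. ∎

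## III. Main Results

We first show that $\rho$ modes are too few for a continuous abstraction. We then construct one with $\rho+1$ modes, and finally adapt the construction to discontinuous abstractions.

### A. A Lower Bound for Linear and Continuous PWA Abstractions

Let $\operatorname{sv}_r$ denote the $r$-th largest singular value, taken as zero if it does not exist.

**Theorem 1.** Let Assumptions 1 and 2(a) hold, and let $z_0>0$. There is $c_0>0$, depending only on the closed loop and $z_0$, such that every continuous $\varepsilon$-abstraction with $r$ modes, of any dimension, satisfies

$$\varepsilon\ge c_0\max\{\operatorname{sv}_r\Delta_{\rm out}(z_0),\ \operatorname{sv}_r\Delta_{\rm in}(z_0)\}. \tag{7}$$

*Proof.* The constants in $O(\cdot)$ below do not depend on the abstraction.

The commands in Assumption 2(a) can be delayed, because the origin is an equilibrium. Hence there are $\alpha,\tau,t_*>0$ with the following property. For each $t_0\ge t_*$, there are commands $v_i$ with $|v_i|\le1-\alpha$ such that the ball of radius $\alpha$ around $x[v_i](t)$ lies in $\mathcal X_i$ throughout the window $[t_0,t_0+\tau]$.

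Apply Lemma 2 to the pair formed by the drift and output maps of the abstraction, obtaining $E$, $D$ and $g$.

*Output rank.* Take $t_0=t_*$ and a smooth nonzero $\phi\ge0$ supported inside the window. For each coordinate vector $\mathbf e_l\in\mathbb R^p$, put

$$\tilde v_{il}=\det(\partial I-\bar A_i)\phi\,\mathbf e_l,\qquad \tilde x_{il}=\operatorname{adj}(\partial I-\bar A_i)B\phi\,\mathbf e_l.$$

Fix $\phi$ small enough that $v_i+\tilde v_{il}$ is admissible and $|\tilde x_{il}|\le\alpha$. Then $x[v_i+\tilde v_{il}]=x[v_i]+\tilde x_{il}$. At $z_0$, the Laplace transforms of the input and output increments form a fixed nonzero multiple of $(\mathbf e_l,T_i(z_0)\mathbf e_l)$.

The output increments of the abstraction differ from these by at most $2\varepsilon$ at all times. Its transformed increments are therefore the same multiples of $(\mathbf e_l,\tilde T_i\mathbf e_l)$, for matrices $\tilde T_i=T_i(z_0)+O(\varepsilon)$.

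By Lemma 2, all increments of the abstraction are responses of one linear system, with zero initial state, to $\tilde v_{il}$ and $r-1$ further exponentially bounded signals. For large $\operatorname{Re}z$, the transformed input-output increments thus span at most $p+r-1$ dimensions. These increments are bounded, so all minors of their transforms are analytic for $\operatorname{Re}z>0$. Consequently,

$$\operatorname{rank}\begin{bmatrix}I&\cdots&I\\ \tilde T_1&\cdots&\tilde T_s\end{bmatrix}\le p+r-1.$$

Hence $[\tilde T_2-\tilde T_1\ \cdots\ \tilde T_s-\tilde T_1]$ has rank at most $r-1$, and $\operatorname{sv}_r\Delta_{\rm out}(z_0)=O(\varepsilon)$.

*Input rank.* We may assume $r\le p$. The matrix $W=D(zI-F_1)^{-1}G$ has $r-1$ rows. By Lemma 3, there is a polynomial $p\times(p-r+1)$ matrix $\Pi$ with $W\Pi=0$ and $\Pi(z_0)$ of full column rank.

Let $\phi_0$ be smooth, equal to $0$ near $t=0$ and to $1$ for $t\ge1$. For a nonzero $q=\Pi(z_0)b$, put

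$$\tilde v=\Pi(\partial)\big(\phi_0(t)e^{z_0(t-t_0)}\big)b.$$

Then $\tilde v=qe^{z_0(t-t_0)}$ for $t\ge1$. For sufficiently large $t_0$, we have $|\tilde v|\le|q|e^{z_0\tau}$ on $[0,t_0+\tau]$, the only interval we use. By (3), we can fix $|q|>0$, independently of the abstraction, so that each $v_i+\tilde v$ is admissible and its nominal response stays in $\mathcal X_i$ during the window.

Let $\tilde x_2=(zI-F_1)^{-1}G\tilde v$. Since $W\Pi=0$, we have $D\tilde x_2=0$. Lemma 2 and Grönwall's inequality show that adding $\tilde v$ to $v_i$ changes the abstract state by exactly $\tilde x_2$ and leaves $g$ unchanged. The abstract output therefore changes by $H_1\tilde x_2$, independently of $i$.

The nominal output increments $\tilde y_i$ consequently satisfy $|\tilde y_i-\tilde y_1|\le4\varepsilon$. During the window they have the form

$$\tilde y_i(t_0+t)=T_i(z_0)q\,e^{z_0t}+C_ie^{\bar A_it}w_i.$$

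All $\bar A_i$ are Hurwitz, so $e^{z_0t}$ has positive distance in $C[0,\tau]$ from the span of the entries of the matrices $e^{\bar A_it}$. Thus $|\Delta_{\rm in}(z_0)q|=O(\varepsilon)|q|$ on a subspace of dimension $p-r+1$. The min-max formula for singular values completes the proof. ∎

**Remark 1.** A version of the output bound holds for abstractions with their own inputs. Suppose a continuous abstraction has $p'$ bounded inputs, and every nominal output is within $\varepsilon$ of one of its outputs. Its transformed output increments span at most $p'+r-1$ dimensions. The same proof gives $\varepsilon\ge c_0\operatorname{sv}_{p'+r}[T_1(z_0)\ \cdots\ T_s(z_0)]$.

### B. A Continuous Abstraction with $\rho+1$ Modes

We isolate a nonlinear core with $\rho$ inputs and outputs, replace it by a network, and let $\rho$ switches serve all units of the network in turn.

**Nonlinear Core.** A *core with $l$ ports* is a system

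$$\dot\chi=\mathsf f(\chi)+\mathsf Bw,\qquad \chi(0)=0,\qquad \mathcal N(w)=\mathsf h(\chi),$$

with $l$ inputs and $l$ outputs, that has two properties:

- The maps $\mathsf f,\mathsf h$ are continuous and PWA on a partition of $\mathbb R^{n'}$ into $s$ cells, and they vanish at zero.
- The map $\mathsf d\mapsto\chi$ defined by $\dot\chi=\mathsf f(\chi)+\mathsf d$, $\chi(0)=0$, is Lipschitz in the supremum norm on $[0,t_1]$, with a constant $\Gamma$ independent of $t_1$.

**Lemma 4.** Let Assumptions 1 and 2(b) hold and $\rho\ge1$. Then

$$y[v]=T_1v+U'\mathcal N(Uv),$$

where $\mathcal N$ is a core with $\rho$ ports and $U,U'$ are proper and stable. All three have $O(\rho^2n)$ states.

*Proof.* Apply Lemma 2 to $(f,h)$, and split $e_{ij}=(e'_{ij},e''_{ij})$ accordingly. Put $Z_i=C_i(zI-\bar A_i)^{-1}$ and $X_i=(zI-\bar A_i)^{-1}B$. On each tree edge, the resolvent identity gives

$$\begin{aligned}Z_j-Z_i&=(Z_ie'_{ij}+e''_{ij})\,d_{ij}^T(zI-\bar A_j)^{-1},\\ X_j-X_i&=(zI-\bar A_i)^{-1}e'_{ij}\,d_{ij}^TX_j,\\ T_j-T_i&=(Z_ie'_{ij}+e''_{ij})\,(d_{ij}^TX_j).\end{aligned} \tag{8}$$

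By Assumption 2(b), both factors in the last line are nonzero, unless $e_{ij}$ and $d_{ij}$ are both zero.

If a rational row $q$ annihilates $\Delta_{\rm out}$, then $q(Z_ie'_{ij}+e''_{ij})=0$ on every tree edge. By (8), all $qZ_i$ coincide, so $q$ annihilates $W_{\rm out}=[Z_1\ \ I]E$. Similarly, $\Delta_{\rm in}q=0$ for a rational column $q$ implies $d_{ij}^TX_jq=0$. Then all $X_iq$ coincide, and $W_{\rm in}q=0$ for $W_{\rm in}=DX_1$. Hence $W_{\rm in}$ and $W_{\rm out}$ have rank at most $\rho$.

After multiplication by $\det(zI-\bar A_1)/(z+1)^n$, both matrices are polynomial of degree at most $n$ in $1/(z+1)$. Apply Lemma 3 to a row basis of the first and a column basis of the second, and pad with zeros. We obtain polynomial matrices $U,V,U',V'$ in $1/(z+1)$, of degree at most $2\rho n$, with

$$W_{\rm in}=W_{\rm in}VU,\qquad W_{\rm out}=U'V'W_{\rm out}.$$

Here $U,V'$ have $\rho$ rows and $V,U'$ have $\rho$ columns. Each has a stable realization with at most $2\rho^2n$ states.

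The signal $\tilde x=X_1(I-VU)v$ satisfies $D\tilde x=0$. Therefore $x[v]=x[VUv]+\tilde x$ and $g(x[v])=g(x[VUv])$. Moreover, $y[v]-T_1v=[Z_1\ \ I]g(x[v])$ lies in the range of $W_{\rm out}$. The stated identity follows with

$$\mathcal N(w)=V'(y[Vw]-T_1Vw).$$

This is a feedforward connection of the closed loop with stable linear systems, and it has no feedthrough. By (3), it is a core. ∎

**Network.** A switch that is active only during short time slots will act like the function $\psi(\sigma)=\sigma_+^{3/2}$. We therefore express the core in terms of $\psi$.

A *circuit* consists of units

$$\bar\sigma_i(\chi)=\ell_i(\chi)+\sum_{j<i}w_{ij}\psi(\bar\sigma_j(\chi)),$$

with $\ell_i$ affine, and an output $o_0+\sum_io_i\psi(\bar\sigma_i)$. We require $o_i=0$ whenever $\ell_i$ is nonconstant.

**Lemma 5.** A continuous PWA map $\varphi:\mathbb R^{n'}\to\mathbb R^{k'}$ with $s$ cells is a locally uniform limit of circuits with a fixed number $O(s(s+k'))$ of units.

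*Proof.* Separating a cell from each of the others describes it by at most $s-1$ inequalities. Let $\operatorname{viol}_i(\chi)$ be the sum of the positive parts of their violations. Hoffman's bound [18] states that the distance to cell $i$ is at most a constant times $\operatorname{viol}_i$. Since $\varphi-\varphi_i$ is Lipschitz and vanishes on that cell, for large $L$ we have, componentwise,

$$\varphi=\min_i(\varphi_i+L\operatorname{viol}_i).$$

Use $\min(a,b)=a-(a-b)_+$, and write each final value as $a_+-(-a)_+$. Then $\varphi$ is a linear combination of $O(s(s+k'))$ gates $a\mapsto a_+$. The argument of each gate is affine in $\chi$ and in earlier gates.

Replace each gate by four units $a$, $a+\delta$ and $1\pm\delta q$, where

$$q=\frac{2}{3\delta}\big(\psi(a+\delta)-\psi(a)\big).$$

As $\delta\to0$, we have $q\to\sqrt{a_+}$ and

$$\frac{4}{3\delta^2}\big(\psi(1+\delta q)+\psi(1-\delta q)-2\big)\to a_+,$$

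both locally uniformly. Use the last expression as the value of the gate. Only the first two units read $\chi$ directly, and only the last two enter the output. ∎

**Lemma 6.** Fix a core with $l$ ports and a bound $\bar w$. There is a set of $N=O(s(s+n'+l))$ units, including units $\mathrm{in}_a,\mathrm{out}_a$ for $a=1,\dots,l$, with the following property. For every $\varepsilon'>0$, there are $\gamma>1$, $\mu\in(0,1)$, $Q_0\ge2$, and functions

$$b_i\in\operatorname{span}\{1,e^{-t},e^{-\gamma t}\},\qquad \kappa_{ij}\in\operatorname{span}\{e^{-t},e^{-\gamma t}\},$$

such that:

(i) $\kappa_{ij}=0$ if $i=j$ or if $j$ is an output unit.

(ii) Let $|\xi(t)|\le\bar w$, $|\iota_i(t)|\le\bar w$ and $\iota_{\mathrm{in}_a}=\xi_a$. If continuous signals $\sigma_i$ satisfy

$$\Big|\sigma_i-b_i-\mu\iota_i-\sum_j\kappa_{ij}*\psi(\sigma_j)\Big|\le\mu^2 \tag{9}$$

on an interval $[0,t_1]$, then $|\sigma_i|\le Q_0$ and $|\sigma_{\mathrm{out}_a}-\mathcal N(\xi)_a|\le\varepsilon'$ on that interval.

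*Proof.* Put $\bar\chi=\Gamma\|\mathsf B\|\bar w+1$. Choose a circuit that approximates $(\chi+\mathsf f(\chi),\mathsf h(\chi))$ within $\delta$ for $|\chi|\le\bar\chi$. Write its two outputs as $\mathsf P(\psi(\bar\sigma))$ and $\mathsf H(\psi(\bar\sigma))$, with $\mathsf P,\mathsf H$ affine. Add the $2l$ input and output units, and define

$$\tilde w_a=\frac{2}{3\mu}\big(\psi(\sigma_{\mathrm{in}_a})-1\big),\qquad \chi=\mathsf L_1\big(\mathsf P(\psi(\sigma))+\mathsf B\tilde w\big),$$

$$\hat\psi_j=\mathsf L_\gamma\psi(\sigma_j)+e^{-\gamma t}\psi(\bar\sigma_j(0))\quad\text{for circuit units }j.$$

For input, circuit and output units respectively, let $b_i+\sum_j\kappa_{ij}*\psi(\sigma_j)$ be the expression

$$1,\qquad \ell_i(\chi)+\sum_{j<i}w_{ij}\hat\psi_j,\qquad \mathsf H_a(\hat\psi).$$

These have the stated form. Property (i) holds because output units are never read, and no unit both reads $\chi$ and enters $\mathsf P$.

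Put $\mu=1/\gamma$ and let $\gamma\to\infty$ with the circuit fixed. Consider an initial interval on which $|\chi|\le\bar\chi$. All the following estimates are uniform in this interval and in the signals.

By (9), $\tilde w=\xi+O(\mu)$. Since $\mathsf L_\gamma$ has gain one, induction along the circuit bounds all $\sigma_i$ independently of $\gamma$. Hence $\dot\chi$ is bounded independently of $\gamma$, and the signals $\psi(\bar\sigma_j(\chi(t)))$ have a common modulus of continuity. Since $\chi(0)=0$, a second induction gives

$$\sigma_j=\bar\sigma_j(\chi)+o(1),\qquad \hat\psi_j=\psi(\bar\sigma_j(\chi))+o(1).$$

It follows that

$$|\dot\chi-\mathsf f(\chi)-\mathsf B\xi|\le\delta+o(1),\qquad |\sigma_{\mathrm{out}_a}-\mathsf h_a(\chi)|\le\delta+o(1).$$

Thus $\chi$ is within $\Gamma(\delta+o(1))$ of the state of the core driven by $\xi$, whose norm is at most $\bar\chi-1$. Choose $\delta$ small and then $\gamma$ large. Then $|\chi|$ cannot reach $\bar\chi$, so the estimates hold on all of $[0,t_1]$ and prove (ii). ∎

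**Time Slots.** Following [12], take an odd prime $P$ with $N\le P\le2N$, and assign to the units distinct integers of the form

$$n_i=2Pi+(i^2\bmod P),\qquad 0\le i<P.$$

A nonzero difference $n_i-n_j$ determines $i-j$, then $i+j$ modulo $P$, and hence $(i,j)$. Put $\bar N=2P^2$ and $\theta_i=2\pi n_i/(2\bar N+1)$. Then the angles $\theta_i-\theta_j$, $i\ne j$, are nonzero and pairwise distinct modulo $2\pi$.

All these angles lie on a uniform grid of $2\bar N+1$ points. Arbitrary real values on this grid are interpolated by a trigonometric polynomial of degree at most $\bar N$.

For a nonempty set $\mathcal J$ of units, define its *mask* and weights by

$$\mathfrak m(\theta)=\prod_{j\in\mathcal J}\big(1-\cos(\theta-\theta_j)\big),\qquad \beta_j=\frac{2}{3\pi}\big(\tfrac12\mathfrak m''(\theta_j)\big)^{-1/2},\quad j\in\mathcal J.$$

**Lemma 7.** Fix a mask, a trigonometric polynomial $\varphi$, and $\gamma',Q>0$. Let $\Psi(t,\theta)$ be $2\pi$-periodic in $\theta$. Suppose $\Psi$ and $u(t)$ are $L$-Lipschitz in $t\in[0,t_1]$, with $|\Psi|,|\partial_\theta\Psi|,|u|\le Q$. Put

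$$S(t)=\Psi(t,\omega t)-\nu^{-2}\mathfrak m(\omega t),\qquad \sigma_j(t)=\Psi(t,\theta_j).$$

Let $\Theta(t)\in[0,1]$ be measurable, equal to $1$ where $S>0$ and to $0$ where $S<0$. For small $\nu>0$ and $\omega\ge1$,

$$\mathsf L_{\gamma'}\big[\varphi(\omega t)\,u\,S_+/\nu\big]=\sum_{j\in\mathcal J}\beta_j\varphi(\theta_j)\,\mathsf L_{\gamma'}[u\,\psi(\sigma_j)]+O(\eta), \tag{10}$$

$$\mathsf L_{\gamma'}\big[\varphi(\omega t)\,u\,\Theta/\nu\big]=\sum_{j\in\mathcal J}\beta_j\varphi(\theta_j)\,\mathsf L_{\gamma'}[u\,\psi'(\sigma_j)]+O(\eta). \tag{11}$$

Here $\eta=\nu^{1/3}+(1+L)/(\nu^2\omega)$, and the constants depend only on $\mathfrak m,\varphi,\gamma',Q$.

*Proof.* The function

$$\nu^{-1}\varphi(\theta)u(t)\big(\Psi(t,\theta)-\nu^{-2}\mathfrak m(\theta)\big)_+$$

is $O(1/\nu)$, with Lipschitz constant $O(L/\nu)$ in $t$. Split the convolution into periods of length $2\pi/\omega$, and freeze the first argument and the exponential kernel on each period. This replaces the function by its mean over $\theta$. Because the kernel decays, the total error, including an incomplete period, is $O((1+L)/(\nu\omega))$.

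The function vanishes unless $\mathfrak m(\theta)\le Q\nu^2$. That requires $\theta=\theta_j+\nu\vartheta$, with $j\in\mathcal J$ and $\vartheta$ bounded. At such points,

$$\Psi-\nu^{-2}\mathfrak m=\sigma_j-\tfrac12\mathfrak m''(\theta_j)\vartheta^2+O(\nu),\qquad \varphi=\varphi(\theta_j)+O(\nu).$$

Also,

$$\frac1{2\pi}\int_{\mathbb R}\big(\sigma-\tfrac12\mathfrak m''(\theta_j)\vartheta^2\big)_+d\vartheta=\beta_j\psi(\sigma).$$

This proves (10) with the smaller error $O(\eta_0)$, where $\eta_0=\nu+(1+L)/(\nu\omega)$.

For (11), let $0<\delta\le1$ and use

$$\Theta^-:=\frac{S_+-(S-\delta)_+}{\delta}\ \le\ \Theta\ \le\ \frac{(S+\delta)_+-S_+}{\delta}=:\Theta^+.$$

Apply (10) to $\Psi$ and $\Psi\pm\delta$. Since $\psi'$ is $\frac12$-Hölder, (11) holds for $\Theta^\pm$ with error $O(\sqrt\delta+\eta_0/\delta)$. The case $\varphi=u=1$ bounds $\mathsf L_{\gamma'}[(\Theta^+-\Theta^-)/\nu]$ by the same quantity, so the estimate also holds for $\Theta$. Take $\delta=\nu^{2/3}$. ∎

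**Theorem 2.** Let Assumptions 1 and 2(b) hold, and put $r=\rho+1$. For every $\varepsilon>0$, there is a continuous $\varepsilon$-abstraction with $r$ modes and bounded trajectories, of the form

$$\dot x_2=Fx_2+Gv+\sum_{a=1}^{\rho}E_a(D_ax_2)_+,\qquad y_2=Hx_2, \tag{12}$$

with columns $E_a$ and rows $D_a$. Its dimension is $O(s^2(s+r^2n)^2)$, with an absolute constant. Under the interface (2), it gives the robust precision (6). Under Assumption 1 alone, the same statements hold with $\rho$ replaced by $\max(p,k)$.

*Proof.* If $\rho=0$, Assumption 2(b) makes the closed loop linear, and it is its own abstraction. Otherwise, use Lemma 4. For the last statement, the identity of that lemma holds with $U,V,U',V'$ equal to identity matrices padded with zeros. In either case, it remains to approximate $\mathcal N(w)$, where $w=Uv$ is bounded by a constant $\bar w$.

Fix $\varepsilon'>0$. We choose, in order, a filter rate $\gamma_0$, the network, a bias $\Lambda$, a slot width $\nu$ and a frequency $\omega$.

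*Step 1: Filters.* Put $\xi=\mathsf L_{\gamma_0}w$. If $\chi$ is the state of the core driven by $\xi$, then $\chi'=\chi+\mathsf B\xi/\gamma_0$ satisfies $\dot\chi'=\mathsf f(\chi')+\mathsf Bw+O(1/\gamma_0)$. Also, $\mathcal N(w)$ starts at zero and is Lipschitz in time, uniformly in $w$. Therefore

$$\mathcal N(\xi)-\mathcal N(w)=O(1/\gamma_0),\qquad \mathsf L_{\gamma_0}\mathcal N(w)-\mathcal N(w)=O(1/\gamma_0). \tag{13}$$

Choose $\gamma_0$ so that both errors are at most $\varepsilon'$.

*Step 2: Readout.* Take the network of Lemma 6. Assign each unit $i$ to a switch $a(i)$: the units $\mathrm{in}_a,\mathrm{out}_a$ go to switch $a$, and all others to switch $1$. Let $\mathfrak m_a$ be the mask of the units of switch $a$, and let $\beta_j$ be the resulting weights.

Add a constant $\Lambda$ to each $b_{\mathrm{out}_a}$. Output units are never read, so Lemma 6 remains valid with $\sigma_{\mathrm{out}_a}-\Lambda$ in its conclusion. Define

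$$\mathcal A_a(J)=\frac{J-\beta_{\mathrm{out}_a}\Lambda^{3/2}}{\frac32\beta_{\mathrm{out}_a}\Lambda^{1/2}}.$$

Under that conclusion, Taylor's formula gives

$$\mathcal A_a\Big(\sum_{j:\,a(j)=a}\beta_j\psi(\sigma_j)\Big)=\sigma_{\mathrm{out}_a}-\Lambda+O(\Lambda^{-1/2}). \tag{14}$$

Choose $\Lambda$ so that the error is at most $\varepsilon'$.

*Step 3: The abstraction.* Interpolate the coefficient of each exponential to obtain trigonometric polynomials $b(t,\cdot)$ and $\kappa(t,\cdot)$, of degree at most $\bar N$, with

$$b(t,\theta_i)=b_i(t),\qquad \kappa(t,\theta_i-\theta_j)=\kappa_{ij}(t)/\beta_j.$$

These conditions are consistent because the nonzero differences are distinct and $\kappa_{ii}=0$. Define

$$\begin{aligned}\Phi(t,\theta)&=b(t,\theta)+\int_0^t\kappa(t-\tau,\theta-\omega\tau)\sum_aJ_a(\tau)\,d\tau,\\ S_a(t)&=\Phi(t,\omega t)+\mu\xi_a(t)-\nu^{-2}\mathfrak m_a(\omega t),\qquad J_a=(S_a)_+/\nu,\\ \hat y_a&=\mathsf L_{\gamma_0}\mathcal A_a(J_a),\qquad y_2=T_1v+U'\hat y.\end{aligned} \tag{15}$$

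This is a time-invariant system of the form (12). Indeed, at $\theta=\omega t$ the integral is a convolution with $t\mapsto\kappa(t,\omega t)$. That is the impulse response of a stable linear system of order at most $2(2\bar N+1)$. The signals $1$, $b(t,\omega t)$ and $\mathfrak m_a(\omega t)$ are outputs of an autonomous linear system of order $3(2\bar N+1)$ with a bounded trajectory. Thus each $S_a$ is a linear function $D_ax_2$ of the state.

Including the remaining filters, the dimension is $O(N^2)$, where $N=O(s(s+\rho^2n))$.

*Step 4: Accuracy for all time.* Put

$$Q_1=\sup|b|+\psi(\Lambda+Q_0)\sum_j\beta_j\int_0^\infty\max_\theta|\kappa(t,\theta)|\,dt.$$

This number does not depend on $\nu$ or $\omega$, and $|\Phi(0,\cdot)|\le Q_1$.

Consider an interval $[0,t_1]$ on which $|\Phi|\le Q_1+2$. Bernstein's inequality gives $|\partial_\theta\Phi|\le\bar N(Q_1+2)$. Also $J_a=O(1/\nu)$, so $\Phi+\mu\xi_a$ is Lipschitz in $t$ with a constant independent of $\omega$. Apply (10) to each Fourier term of $\kappa$. With $\sigma_j=\Phi(t,\theta_j)+\mu\xi_{a(j)}$, we obtain

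$$\Phi(t,\theta)=b(t,\theta)+\sum_j\beta_j\int_0^t\kappa(t-\tau,\theta-\theta_j)\psi(\sigma_j(\tau))\,d\tau+O(\eta). \tag{16}$$

Choose $\nu$ small and then $\omega$ large, so that the error is at most $\mu^2$, uniformly in $t_1$, $\theta$ and the command.

At $\theta=\theta_i$, (16) gives (9) with $\iota_i=\xi_{a(i)}$. Lemma 6 yields $|\sigma_j|\le\Lambda+Q_0$, and then (16) yields $|\Phi|\le Q_1+1$. By continuity, $|\Phi|$ never reaches $Q_1+2$. All these estimates therefore hold for every $t\ge0$, and the state is bounded.

Now apply (10) with $\varphi=u=1$, decreasing $\nu$ and increasing $\omega$ if necessary. Together with (13), (14) and Lemma 6, it gives $|\hat y_a-\mathcal N(w)_a|\le5\varepsilon'$. Since $U'$ is stable, sufficiently small $\varepsilon'$ gives $|y_2-y[v]|\le\varepsilon$.

*Step 5: Counting the modes.* Distinct masks have no common zero, and $\Phi+\mu\xi_a$ is bounded independently of $\nu$. For small $\nu$, the state therefore stays in the convex cone

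$$\mathcal Z=\{x_2:\ S_a+S_{a'}\le0\ \text{ for all }a\ne a'\}.$$

On $\mathcal Z$, at most one $S_a$ is positive. Hence (12) is linear on each of the $\rho+1$ cells

$$\{S_1\le0,\dots,S_\rho\le0\},\qquad \mathcal Z\cap\{S_a\ge0\},\quad a=1,\dots,\rho.$$

The functionals $S_a$ are independent, because each contains its own state $\xi_a$. The cells thus have nonempty disjoint interiors. Lemma 1 gives the robust precision. ∎

**Corollary 1.** Under Assumptions 1 and 2, the least number of modes with which continuous $\varepsilon$-abstractions exist for every $\varepsilon>0$ is

$$r^*=1+\max\{\operatorname{rank}\Delta_{\rm in},\ \operatorname{rank}\Delta_{\rm out}\}.$$

*Proof.* Choose $z_0>0$ at which both ranks are attained. The bound (7) is then positive for $r\le\rho$, and Theorem 2 gives sufficiency. ∎

**Remark 2.** Unlike modes, states cannot in general be removed at arbitrary precision. Let Assumptions 1 and 2(a) hold, and let mode $i$ be controllable and observable. In the first half of the window used in Theorem 1, steer the state increment to each point $w$ of a small sphere, with an input increment linear in $w$. If a continuous abstraction has $m<n$, the Borsuk–Ulam theorem gives points $\pm w$ that lead to the same abstract state. Continuing both with $v_i$ gives $|C_ie^{\bar A_it}w|\le\varepsilon$ on $[0,\tau/2]$. Observability then bounds $\varepsilon$ away from zero.

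**Remark 3.** The PWA structure of the core was used only in Lemma 5, and continuous maps are locally uniform limits of continuous PWA maps. Hence $\max(p,k)+1$ modes also suffice for arbitrary Lipschitz $f,h$ that vanish at zero and satisfy (3). In that case the dimension may depend on $\varepsilon$.

### C. A Discontinuous Abstraction with Two Modes

By Lemma 2, a continuous switch changes the dynamics by a matrix of rank at most one. A discontinuous switch can gate many signals at once, which removes both rank obstructions.

**Theorem 3.** Let Assumption 1 hold. For every $\varepsilon>0$, there is an $\varepsilon$-abstraction

$$\dot x_2=\begin{cases}F_1x_2+Gv,&d^Tx_2<0,\\ F_2x_2+Gv,&d^Tx_2>0,\end{cases}\qquad y_2=Hx_2, \tag{17}$$

with bounded trajectories. Its dimension is $O(s^2(s+n+p+k)^2)$, with an absolute constant. The robust precision (6) holds for all its Filippov solutions.

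*Proof.* Take the nominal closed loop as the core, with its inputs and outputs padded with zeros to $\max(p,k)$ ports. Put $\xi^0=\mathsf L_{\gamma_0}v$ and $\xi=\mathsf L_{\gamma_0}\xi^0$. By (13), we can choose $\gamma_0$ so that $\mathsf L_{\gamma_0}\mathcal N(\xi)$ is within $\varepsilon'$ of $\mathcal N(v)$.

Take the network of Lemma 6 and add $\Lambda$ to its output biases. Choose $\Lambda>Q_0$ so large that

$$\big|2\sqrt\Lambda(\sqrt\sigma-\sqrt\Lambda)-(\sigma-\Lambda)\big|\le\varepsilon'\quad\text{whenever }|\sigma-\Lambda|\le Q_0. \tag{18}$$

Add an unconnected unit $\star$ with $b_\star=1$. Choose slots for the enlarged network, and put all units on one mask $\mathfrak m$.

Let $\varphi_a$ interpolate the value $2\mu/(3\beta_\star)$ at $\theta_{\mathrm{in}_a}-\theta_\star$, and let $\tilde\varphi_a$ interpolate the value $2/(3\beta_{\mathrm{out}_a})$ at $\theta_{\mathrm{out}_a}$. Both are zero at all other grid points. With $b,\kappa$ interpolated as before, define

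$$\begin{aligned}\Phi(t,\theta)={}&b(t,\theta)+\frac1\nu\int_0^t\kappa(t-\tau,\theta-\omega\tau)S(\tau)_+\,d\tau\\&+\frac1\nu\sum_a\int_0^t\gamma_0e^{-\gamma_0(t-\tau)}\varphi_a(\theta-\omega\tau)\,\xi_a^0(\tau)\Theta(\tau)\,d\tau,\\ S(t)={}&\Phi(t,\omega t)-\nu^{-2}\mathfrak m(\omega t),\\ (y_2)_a={}&2\sqrt\Lambda\,\mathsf L_{\gamma_0}\big[\tilde\varphi_a(\omega t)\Theta/\nu-\sqrt\Lambda\big],\qquad a=1,\dots,k,\end{aligned}$$

where $\Theta$ is the indicator of $S>0$.

As in Step 3, this system has a realization of order $O(N^2)$. Each term of its vector field is linear in the state and command, or is $\Theta$ times a linear function of the state. It therefore has the form (17), with $d^Tx_2=S$. Its Filippov solutions exist for all time, and each satisfies these equations for some $\Theta$ as in Lemma 7.

We repeat Step 4. By (11), the right side of (16) acquires the term

$$\sum_{a,j}\beta_j\varphi_a(\theta-\theta_j)\,\mathsf L_{\gamma_0}[\xi_a^0\psi'(\sigma_j)],\qquad \sigma_j=\Phi(t,\theta_j).$$

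Enlarge $Q_1$ by a bound on this term for $|\sigma_j|\le\Lambda+Q_0$. Because the slot differences are distinct, the term vanishes at every slot except the input slots. In particular, $\sigma_\star=1+O(\eta)$. At $\theta_{\mathrm{in}_a}$, the term equals

$$\tfrac{2\mu}{3}\mathsf L_{\gamma_0}[\xi_a^0\psi'(\sigma_\star)]=\mu\xi_a+O(\eta).$$

For small $\nu$ and then large $\omega$, (9) therefore holds, with $\iota_i=0$ outside the input units. The continuation argument of Step 4 again gives boundedness and the conclusion of Lemma 6 for all time.

Finally, (11) gives

$$(y_2)_a=\mathsf L_{\gamma_0}\big[2\sqrt\Lambda(\sqrt{\sigma_{\mathrm{out}_a}}-\sqrt\Lambda)\big]+O(\eta).$$

By (18), Lemma 6 and the choice of $\gamma_0$, this is within $3\varepsilon'+O(\eta)$ of $y[v]_a$. Take $\varepsilon'$ and then $\eta$ small, and apply Lemma 1. ∎

## IV. Examples

We evaluate the results on two groups of examples, written in closed-loop form. All of them satisfy Assumptions 1 and 2.

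### A. Case 1: Many Modes by Two

For $s\ge2$, consider the scalar system

$$\dot x=-\varphi(x)+v,\qquad y=x,\qquad \varphi(x)=x+\sum_{i=1}^{s-1}(x-i/s^2)_+.$$

Here $M=\lambda=1$. All cells are reachable because $\varphi<1$ at the last breakpoint. Since $T_i=1/(z+i)$, we have $\rho=1$. No linear abstraction is arbitrarily precise, whereas two modes suffice for every $s$.

This reduction is impossible for abstractions that come to rest. Suppose a continuous abstraction has invertible $F_j$ and converges to an equilibrium under every constant command. In each mode, the equilibrium output is affine in $v$. Thus the graph of $\varphi^{-1}$ on $[-1,1]$ lies within vertical distance $\varepsilon$ of $r$ lines.

If $r<s$, fix $s$ points on each of the $s$ segments of this graph. On each segment, two points are close to the same line, whose slope is then within $O(\varepsilon)$ of the slope of that segment. The segments have distinct slopes, so this is a contradiction for small $\varepsilon$. Such abstractions need all $s$ modes. The abstraction (15) avoids the obstruction by oscillating.

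### B. Case 2: Several Inputs or Outputs

First, let $\dot x=-x+v$ in $\mathbb R^p$, with the single output $y=\sum_l|x_l|$. There are $2^p$ modes, and their transfer matrices are the sign vectors divided by $z+1$. Hence $\operatorname{rank}\Delta_{\rm in}=p$ and $\operatorname{rank}\Delta_{\rm out}=1$. A continuous abstraction of arbitrary precision needs exactly $p+1$ modes.

Second, let $\dot x=-x+v$ be scalar, with outputs $y_l=(x-l/(k+1))_+$ for $l=1,\dots,k$. Now $\operatorname{rank}\Delta_{\rm in}=1$ and $\operatorname{rank}\Delta_{\rm out}=k$, so all $k+1$ modes are needed.

Thus neither rank can be dropped from Corollary 1, and the bound $\max(p,k)+1$ is attained. By Theorem 3, both systems have discontinuous abstractions with two modes.

## V. Conclusion

For continuous and contracting PWA closed loops with reachable modes and distinct adjacent transfer matrices, we determined the least number of modes of an arbitrarily precise continuous abstraction. It is one more than a rank computed from the modal transfer matrices. When the abstraction may be discontinuous, two modes suffice. In both cases the dimension is polynomial and independent of the precision, so the number of modes alone says little about how rich the behavior of a PWA system can be.

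It remains open to minimize the number of modes over all interfaces, to treat plants whose discontinuities cannot be removed by feedback, and to find the smallest dimension and gains compatible with the minimal number of modes.

## References

[1] Z. Song, V. Kurtz, S. Welikala, P. J. Antsaklis and H. Lin, "Robust approximate simulation for hierarchical control of piecewise affine systems under bounded disturbances," arXiv:2203.02084, 2022.

[2] T. Marcucci and R. Tedrake, "Mixed-integer formulations for optimal control of piecewise-affine systems," in *Proc. HSCC*, 2019.

[3] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, vol. 45, 2009.

[4] V. Kurtz, P. M. Wensing and H. Lin, "Robust approximate simulation for hierarchical control of linear systems under disturbances," in *Proc. American Control Conference*, 2020.

[5] M. Zamani and M. Arcak, "Compositional abstraction for networks of control systems: A dissipativity approach," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

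[6] Z. Niu, A. Girard and G. Scarciotti, "Approximate simulation-based hierarchical control of nonlinear systems," arXiv:2604.20509, 2026.

[7] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, 1985.

[8] H. Tamura and G. Tanaka, "From redundancy to minimality: Fixed-point-guided hierarchical reduction of learned piecewise-linear dynamics," arXiv:2610.01369, 2026.

[9] L. Appeltant et al., "Information processing using a single dynamical node as complex system," *Nature Communications*, vol. 2, 2011.

[10] F. Stelzer, A. Röhm, R. Vicente, I. Fischer and S. Yanchuk, "Deep neural networks using a single neuron: Folded-in-time architecture using feedback-modulated delay loops," arXiv:2011.10115, 2020.

[11] F. Stelzer and S. Yanchuk, "Emulating complex networks with a single delay differential equation," arXiv:2012.12222, 2020.

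[12] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, vol. 16, 1941.

[13] W. C. Babcock, "Intermodulation interference in radio systems," *Bell Syst. Tech. J.*, vol. 32, 1953.

[14] L. Iannelli, K. H. Johansson, U. T. Jönsson and F. Vasca, "Averaging of nonsmooth systems using dither," *Automatica*, vol. 42, 2006.

[15] D. J. Leith, W. E. Leithead and R. Murray-Smith, "Inference of disjoint linear and nonlinear sub-domains of a nonlinear mapping," *Automatica*, vol. 42, 2006.

[16] A. Pavlov, A. Pogromsky, N. van de Wouw and H. Nijmeijer, "On convergence properties of piecewise affine systems," *Int. J. Control*, vol. 80, 2007.

[17] G. D. Forney, Jr., "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

[18] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.
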